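# Short Facet Proofs for the 2-Edge Connected Star Subgraph Polytope

Claude

*Autonomous unpublished manuscript*

The 2-edge connected star subgraph problem asks for a 2-edge connected backbone through a root, together with an assignment of all other nodes to backbone nodes. Fouilhoux, Karasan, Mahjoub, Özkök, and Yaman studied its polytope on complete graphs with at least five nodes. In this article, we give a short, self-contained proof of their facet theorem for the extended $F$-partition inequalities, under weaker hypotheses. If every set of the partition has one node or at least four, the inequality defines a facet exactly when $|F|\ge3$ and no two edges of $F$ meet the same non-root set or the same non-root node. The case $|F|=1$, which the original statement allows, never gives a facet. We also give one short argument for their two theorems on facets inherited from the stable set relaxation.

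**Keywords:** hierarchical network; survivability; facet; $F$-partition inequality; stable set polytope

## 1. INTRODUCTION

In a two-level telecommunications network, terminals send their traffic to hubs, and the hubs communicate over a backbone. If each terminal is attached directly to one hub and the backbone must survive the loss of any edge, the resulting design problem is the 2-edge connected star subgraph problem (2ECSSP).

Mahjoub [6] studies the case in which every node is a hub, and obtains the facets from which the $F$-partition inequalities originate. Labbé et al. [5] consider backbones that are cycles. Fouilhoux et al. [3] introduce the 2ECSSP and extend the $F$-partition inequalities to it; see also Özkök [8]. Related polytopes are analyzed by Baïou and Correa [1] for node-weighted graphs, Mahjoub and Pesneau [7] for the Steiner problem, Karaşan et al. [4] for dual homing, and Bruckamp et al. [2] for nonspanning subgraphs.

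We take the main result of [3] to be its Theorem 9. It gives sufficient conditions for the extended $F$-partition inequalities, the family that matters most in the computations reported there, to define facets. The published proof imports the case without terminals from [6]. It then applies the sequential lifting theorem in two inductions, and leaves one of two cases to the reader.

Our proof (Theorem 4) uses neither the result of [6] nor lifting. It reads off all coefficients from one family of subgraphs, and it does not need one of the original hypotheses. One correction is unavoidable: as printed, Theorem 9 of [3] allows $|F|=1$, and it is false in that case (Theorem 5). We prove it in every other case.

The longest proof in [3] is the case analysis in its appendix. It establishes Theorem 5 of that paper and serves as the model for its Theorem 6. We obtain both theorems from one short argument (Theorem 2 and Corollary 1).

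Several ingredients come from [3]: the model, the dimension and validity arguments, tight solutions made of cycles through the root set, the removal of a node or a set from such a solution, and the promotion of a terminal whose assignment has coefficient zero. The method of determining all equations that hold on a face is standard. The savings come from two choices. For the $F$-partition inequalities, we remove a set and reattach it by an *arbitrary* edge. For the stable set relaxation, we *repeat* promotions until the hubs span a 3-node connected graph.

Section 2 describes the model, Section 3 contains the proofs, and Section 4 concludes.

## 2. NOTATION AND MATHEMATICAL MODEL

Throughout, $G=(V,E)$ is a complete graph with $|V|\ge5$ and root $0\in V$, and $A=\{(i,j): i\in V\setminus\{0\},\ j\in V\setminus\{i\}\}$. For $S\subseteq V$, we write $G(S)$ for the induced subgraph, $E(S)$ for its edge set, and $\delta(S)$ for the set of edges with exactly one end in $S$. We put $x(B)=\sum_{e\in B}x_e$ and $y(i,S)=\sum_{j\in S}y_{ij}$. A single node counts as a 2-edge connected graph.

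Let $X$ be the set of vectors $(x,y)\in\{0,1\}^E\times\{0,1\}^A$ that satisfy

$$x_{ij}+y_{ij}+y(j,V\setminus\{j\})\le1\qquad (i,j)\in A,\ j\ne0,\tag{1}$$

$$x_{0i}+y(i,V\setminus\{i\})\le1\qquad i\in V\setminus\{0\},\tag{2}$$

$$x(\delta(S))+2y(i,V\setminus S)\ge2\qquad S\subseteq V\setminus\{0\},\ i\in S.\tag{3}$$

Node $i$ is *assigned* to $j$ if $y_{ij}=1$. Assigned nodes are *terminals*, and the remaining nodes, including $0$, are *hubs*. Constraints (1) and (2) say that each terminal is assigned to exactly one node, that this node is a hub, and that the edges with $x_e=1$ join hubs. These edges and the hubs form the *backbone*. Constraints (3) say that the backbone is 2-edge connected.

The elements of $X$ are called *solutions*, and $\mathcal P=\operatorname{conv}(X)$. We identify a 2-edge connected spanning subgraph of $G$ with the corresponding solution having $y=0$. A point is *tight* for an inequality if it satisfies it with equality.

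We use the following observation without further mention. Suppose the nodes of a graph are partitioned into classes that induce 2-edge connected subgraphs, and contracting the classes gives a 2-edge connected multigraph. Then the graph is 2-edge connected, because each of its cuts either splits a class or is a cut of the multigraph.

## 3. POLYHEDRAL ANALYSIS

Sections 3.2 and 3.3 are independent of each other.

### 3.1. Dimension

**Theorem 1** ([3]). *The polytope $\mathcal P$ has dimension $|E|+|A|$.*

**Proof.** Suppose $ax+by=c$ holds on $X$. Comparing $G$ with $G-e$ for each edge $e$ gives $a=0$, and then $c=0$. The solution with backbone $G(V\setminus\{u\})$ and $u$ assigned to $v$ gives $b_{uv}=0$. ∎

Hence a valid inequality with nonzero left-hand side defines a facet of $\mathcal P$ if and only if every equation $ax+by=c$ satisfied by all its tight solutions is a multiple of the inequality, read as an equation.

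### 3.2. Stable Set Relaxation

Let $X_S$ be the set of binary vectors satisfying (1) and (2), and let $\mathcal P_S=\operatorname{conv}(X_S)$. This polytope contains $\mathcal P$, so it is full dimensional.

Fix an inequality $\alpha x+\beta y\le\beta_0$ and a set $D\subseteq E$ containing every edge $e$ with $\alpha_e\ne0$. Let $H\subseteq V$ with $0\in H$. We call $H$ *good* if $G(H)-D$ is 3-node connected, which requires $|H|\ge4$. We call $H$ *extendable* if some node $w\notin H$ has $\beta_{wh}=0$ for all $h\in H$.

**Theorem 2.** *Suppose $\alpha x+\beta y\le\beta_0$ defines a facet of $\mathcal P_S$, and every node set containing $0$ is good or extendable. Then the inequality defines a facet of $\mathcal P$.*

**Proof.** Call the edges outside $D$ and the arcs with $\beta_{uv}=0$ *free*. Changing free variables preserves tightness.

Let $z$ be a tight point of $X_S$. While its hub set $H$ is not good, take $w$ as in the definition of extendable and make it a hub by deleting its assignment arc. This arc ends in $H$, so it is free. Once $H$ is good, add all edges of $E(H)\setminus D$. The result, a *completion* of $z$, is a tight solution that differs from $z$ only in free variables.

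Let $ax+by=c$ hold for all tight solutions. We show that $(a,b)$ vanishes on each free variable. Some tight point $z\in X_S$ gives that variable the value 1. Otherwise the facet of $\mathcal P_S$ would span the coordinate hyperplane of a variable absent from its defining inequality.

If the variable is $x_f$, a completion of $z$ remains a tight solution when $f$ is deleted. Thus $a_f=0$.

If the variable is $y_{uv}$, delete $(u,v)$ from $z$ and take a completion, with hub set $H$. Since $u$ was a terminal of $z$, no node is assigned to $u$ in this completion, and all backbone edges at $u$ are free. Delete these edges and assign $u$ to $v$ again. The backbone still contains $G(H\setminus\{u\})-D$, which is 2-node connected, so we have another tight solution. The deleted edges have $a_f=0$, and therefore $b_{uv}=0$.

It follows that $ax+by$ takes the same value at a tight point of $X_S$ as at its completions. So $ax+by=c$ holds on the whole facet of $\mathcal P_S$, and is a multiple of $\alpha x+\beta y=\beta_0$. ∎

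**Corollary 1.** *Suppose $\alpha_ex_e+\beta y\le\beta_0$ defines a facet of $\mathcal P_S$. It defines a facet of $\mathcal P$ in each of the following cases.*

- (i) *$e=\{i,j\}$ with $0\notin e$, and $\{0,m,l\}$ and $\{0,i,j,m\}$ are extendable for all distinct $m,l\notin\{0,i,j\}$.*
- (ii) *$e=\{0,i\}$, and $\{0,i,m,l\}$ is extendable for all distinct $m,l\notin\{0,i\}$.*

**Proof.** Take $D=\{e\}$. A set $H\ni0$ fails to be good only if $|H|\le3$, or if $|H|=4$ and $e\subseteq H$. Such a set is contained in one of the listed sets, so it is extendable by the same node $w$. Apply Theorem 2. ∎

Case (i) is Theorem 5 of [3] without its last two conditions. Case (ii) is Theorem 6 of [3] without its second condition.

### 3.3. Extended $F$-Partition Inequalities

Let $V_0,\dots,V_p$ be a partition of $V$ into nonempty *parts*, with $0\in V_0$, and fix $i_l\in V_l$ for $l=1,\dots,p$. Let $F\subseteq\delta(V_0)$ with $|F|=2k+1$. We call the edges of $F$ *spokes*. Let $\Delta$ be the set of edges that join different parts and are not spokes. The extended $F$-partition inequality is

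$$x(\Delta)+\sum_{l=1}^p y(i_l,V\setminus V_l)\ge p-k.\tag{4}$$

Its left-hand side counts the backbone edges in $\Delta$ and the nodes $i_l$ assigned outside their own part.

For example, take $V=\{0,\dots,4\}$, singleton parts, and $F=\{01,02,03\}$, so that $p-k=3$. The cycle $(0,2,4,3,0)$ has two edges in $\Delta$ and omits node 1. It becomes a tight solution if we assign node 1 to any other node. It also becomes one if we attach node 1 by its spoke and any second edge. These two moves drive the proof of Theorem 4.

**Theorem 3** ([3]). *Every solution satisfies (4).*

**Proof.** Let $\lambda$ be the left-hand side of (4) minus the right-hand side. Let $s_l=x(\delta(V_l))+2y(i_l,V\setminus V_l)-2$, which is nonnegative by (3). Counting ends of edges gives

$$\sum_{l=1}^p x(\delta(V_l))+x(\delta(V_0)\setminus F)=2x(\Delta)+x(F),$$

and so

$$2\lambda+1=\sum_{l=1}^p s_l+x(\delta(V_0)\setminus F)+\bigl(|F|-x(F)\bigr).\tag{5}$$

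All terms on the right are nonnegative and $\lambda$ is an integer. Hence $\lambda\ge0$. ∎

We now come to the main result.

**Theorem 4.** *Inequality (4) defines a facet of $\mathcal P$ if*

- (a) *every part has either one node or at least four nodes,*
- (b) *no two spokes meet the same part $V_l$ with $l\ge1$, or the same node of $V_0\setminus\{0\}$, and*
- (c) *$k\ge1$.*

As $G$ is complete, (a) is the condition in Theorem 9 of [3] that every part induce a 3-edge connected graph. That theorem also assumes (b), and requires in addition that a spoke meeting $V_l$, $l\ge1$, end at $i_l$. We do not need this last requirement.

**Proof.** By (b), we may number the spokes $f_1,\dots,f_{2k+1}$ and the parts so that $f_l$ meets $V_l$.

Choose a *spare* spoke $f_m$. Choose also $t\ge0$ parts to *omit*, none of which is $V_0$ or meets a spoke other than $f_m$. Split the $2k$ parts $V_l$ with $1\le l\le 2k+1$ and $l\ne m$ into $k$ pairs. Insert all remaining parts, except $V_0$ and the omitted ones, between the two members of one pair; this is possible by (c). We now have $k$ sequences of parts.

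Join consecutive parts of each sequence by one arbitrary edge, called a *link*. Add all spokes except $f_m$, and all edges inside the parts that are not omitted. We call the resulting graph a *frame*. Contracting its parts gives $k$ cycles through $V_0$, so a frame is 2-edge connected. Its edges in $\Delta$ are its $p-t-k$ links. In particular, a spanning frame ($t=0$) is a tight solution.

Let $ax+by=c$ hold for all tight solutions. After subtracting a multiple of (4), read as an equation, we may assume that $a$ vanishes on one edge between $V_1$ and $V_2$. We show that $a$, $b$, and $c$ are zero.

*Edges outside $\Delta$.* A spanning frame remains a tight solution if we add its spare spoke, which can be any spoke. By (a), it also remains one if we delete an edge inside a part. Hence $a$ vanishes outside $\Delta$.

*Edges in $\Delta$.* Let $1\le m\le2k+1$, and take a frame with spare spoke $f_m$ that omits only $V_m$. Add $E(V_m)$, $f_m$, and any edge $e\in\delta(V_m)\setminus F$. This is a solution with $(p-1-k)+1$ edges in $\Delta$, so it is tight. Since $e$ is arbitrary, $a$ is constant on $\delta(V_m)\setminus F$. Any two of these $2k+1$ edge sets intersect, so $a$ vanishes on all of them.

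Let $r>2k+1$, and take a frame with spare spoke $f_1$ that omits only $V_1$ and $V_r$. Add $E(V_1)$, $E(V_r)$, $f_1$, a fixed edge between $V_1$ and $V_r$, and any edge $e\in\delta(V_r)\setminus\delta(V_1)$. This is a solution with $(p-2-k)+2$ edges in $\Delta$, so it is tight. Thus $a_e$ does not depend on the choice of $e$. Choosing $e$ to meet $V_2$ shows that $a_e=0$.

We have now covered all edges, so $a=0$. A spanning frame gives $c=0$. Therefore $by=0$ for every tight solution.

*Arcs.* First let $(u,v)\in A$ be an arc that does not occur in (4). Then the part containing $u$ is not a singleton, so it has at least four nodes. By (b), at most one spoke meets $u$. Take a spanning frame in which this spoke, if it exists, is spare, and whose links avoid $u$. Delete $u$ from the frame and assign it to $v$. The rest of its part is a complete graph on at least three nodes, so the result is a tight solution. Hence $b_{uv}=0$.

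Finally, consider an arc $(i_l,v)$ with $v\notin V_l$. Take a frame that omits only $V_l$, and assign every node of $V_l$ to $v$. The left-hand side of (4) is $(p-1-k)+1$, so this solution is tight. Its arcs other than $(i_l,v)$ do not occur in (4), and have just been shown to have coefficient zero. Hence $b_{i_lv}=0$. ∎

The next result is not needed for Theorem 4. It shows that (b) and (c) cannot be relaxed, whatever the sizes of the parts.

**Theorem 5.** *If (b) or (c) fails, then (4) does not define a facet of $\mathcal P$.*

**Proof.** For a tight solution, the nonnegative terms on the right of (5) add up to 1.

Suppose $k=0$ and $F=\{f\}$, where $f$ meets $V_1$, say. Consider a tight solution. If $x_f=0$, then (5) gives $x(\delta(V_0))=0$. All hubs then lie in $V_0$, and $y(i_1,V\setminus V_1)=1$. If $x_f=1$, then $x(\delta(V_1))\ge2$, and $s_1\le1$ forces $y(i_1,V\setminus V_1)=0$. So every tight solution satisfies

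$$x_f+y(i_1,V\setminus V_1)=1.$$

This equation is not a multiple of (4), in which $x_f$ does not occur.

Suppose two spokes meet $u\in V_0\setminus\{0\}$. If $y_{u0}=1$, both are absent from the backbone, and the right side of (5) is at least 2. Suppose instead that two spokes meet $V_l$ with $l\ge1$, and put $u=i_l$. If $y_{u0}=1$, then $s_l=x(\delta(V_l))$, so each of the two spokes contributes 1 to $s_l$ or to $|F|-x(F)$. The right side of (5) is again at least 2.

In both cases, all tight solutions satisfy $y_{u0}=0$. This equation could be a multiple of (4) only if $\Delta=\emptyset$ and $p=k$. That would give $p=k=1$ and $|\delta(V_0)|=|F|=3$, whereas every cut of $G$ has at least four edges. ∎

For a concrete counterexample to the printed form of Theorem 9 of [3], take $V_0=\{0\}$, $V_1=\{1,2,3,4\}$, $i_1=1$, and $F=\{01\}$. All of its hypotheses hold. However, (4) reads $x_{02}+x_{03}+x_{04}+y_{10}\ge1$, which is the sum of the valid inequalities $x(\delta(V_1))+2y_{10}\ge2$ and $-x_{01}-y_{10}\ge-1$.

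## 4. CONCLUSIONS

We proved the facet theorem for the extended $F$-partition inequalities directly, by omitting at most two parts from a frame and restoring them as hubs or as terminals. When no part has two or three nodes, Theorems 4 and 5 determine exactly which of these inequalities define facets. We also replaced the case analysis for the stable set relaxation by a single completion argument, which allows any number of edge variables.

We did not revisit the cut and star-path inequalities, whose proofs in [3] are already short and direct. Like [3], we assumed a complete graph, and we gave no sufficient condition for partitions with parts of two or three nodes.

## REFERENCES

[1] M. Baïou and J.R. Correa, The node-edge weighted 2-edge connected subgraph problem: Linear relaxation, facets and separation, Discrete Optim 3 (2006), 123–135.

[2] J. Bruckamp, M. Chimani, and M. Juhnke, Two-edge-connected (not necessarily spanning) subgraphs and polyhedra, arXiv:2410.18564, 2024.

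[3] P. Fouilhoux, O.E. Karasan, A.R. Mahjoub, O. Özkök, and H. Yaman, Survivability in hierarchical telecommunications networks, Networks 59 (2012), 37–58.

[4] O.E. Karaşan, A.R. Mahjoub, O. Özkök, and H. Yaman, Survivability in hierarchical telecommunications networks under dual homing, INFORMS J Comput 26 (2014), 1–15.

[5] M. Labbé, G. Laporte, I. Rodríguez Martín, and J.J. Salazar González, The ring star problem: Polyhedral analysis and exact algorithm, Networks 43 (2004), 177–189.

[6] A.R. Mahjoub, Two-edge connected spanning subgraphs and polyhedra, Math Program 64 (1994), 199–208.

[7] A.R. Mahjoub and P. Pesneau, On the Steiner 2-edge connected subgraph polytope, RAIRO Oper Res 42 (2008), 259–283.

[8] O. Özkök, Hub & regenerator location and survivable network design, Ph.D. thesis, Bilkent University, Ankara, 2010.
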